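\documentclass[11pt]{article}
\usepackage[margin=1in,letterpaper]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,mathpazo}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\sP}{\mathbb P}
\newcommand{\cP}{\mathcal P}
\newcommand{\cF}{\mathcal F}
\newcommand{\cL}{\mathcal L}
\newcommand{\cO}{\mathcal O}
\newcommand{\cW}{\mathcal W}
\newcommand{\dd}{\,\mathrm d}

\title{A Short Proof of the Deterministic Policy Gradient Theorem\\ for Extended Mean Field Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

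\begin{document}
\maketitle

\begin{abstract}
Cheng, Guo, Pham and Zhang showed that an invariance condition along flows of state laws identifies the value function, the advantage rate and the policy gradient of a deterministic policy in extended mean field control. Their proof uses a linear PDE on the Wasserstein space, a performance difference lemma, It\^o's formula for flows of measures, and a continuous dependence theorem under Lyapunov conditions.

We give a short, self-contained proof. Read at the terminal time, the invariance condition is already the performance difference identity, which makes the first two ingredients unnecessary. What is needed of the other two follows from the mean value theorem on a single increment and from Gronwall's inequality. The argument also yields the sensitivity formula and the martingale form of the theorem, and shows that the gradient formula in the latter needs no smoothness of the value function. One assertion of the original statement, at the terminal time, is false as printed, and we correct it.
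\end{abstract}

\section{Introduction}

\paragraph{Extended MFC.}
In extended mean field control (MFC), a planner steers a population whose typical member follows
\begin{equation}\label{eq:intro}
\mathrm dX_s=b(s,X_s,\alpha_s,\sP_{(X_s,\alpha_s)})\dd s+\sigma(s,X_s,\alpha_s,\sP_{(X_s,\alpha_s)})\dd W_s .
\end{equation}
A deterministic policy with parameter $\theta$ sets $\alpha_s=\varphi_\theta(s,X_s,\sP_{X_s})$. To improve the policy without knowing the model, one needs the gradient of the expected reward $J(\theta)$ in terms of quantities that can be learned from trajectories.

\paragraph{The deterministic policy gradient theorem.}
The main theorem of Cheng, Guo, Pham and Zhang \cite[Theorem 3.1]{CGPZ} provides such an expression. Suppose that a pair $(\hat V,\hat q)$ has the right terminal value, that $\hat q$ vanishes at $\theta$, and that the pair satisfies an invariance condition along the flow of laws $\mu^\eta_s$ for each parameter $\eta$ near $\theta$. Then $\hat V$ is the value function, $\hat q$ is the advantage rate, and $\nabla_\theta J$ is the discounted integral of $\partial_\theta\hat q$ along the flow.

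The proof in \cite{CGPZ}, which is the only one we know of, has five parts. The value function is the unique classical solution of a linear PDE (Lemma 6.1 there, recalled without proof). This PDE and It\^o's formula for flows of measures \cite[Proposition 5.102]{CD} give a performance difference identity (Proposition 6.2). A theorem of Ma and Liu \cite{ML} and a H\"older estimate give continuity of the flow (Lemma 6.3). A sensitivity formula follows (Theorem 2.1). Finally, It\^o's formula and uniqueness for the PDE identify $(\hat V,\hat q)$ (Theorem 2.3).

\paragraph{Our work.}
We start from the hypothesis on $(\hat V,\hat q)$. Over the whole interval $[t,T]$, the invariance condition says that the value $V$ of the parameter $\eta$ satisfies
\begin{equation}\label{eq:key}
V(t,\mu,\eta)-\hat V(t,\mu)=\int_t^T e^{-\beta(s-t)}\hat q(s,\mu^\eta_s,\eta)\dd s ,
\end{equation}
where $\beta$ is the discount rate. Setting $\eta=\theta$ identifies $\hat V$, and letting $\eta\to\theta$ gives the gradient. No PDE has to be solved, and no performance difference lemma or sensitivity formula has to be proved beforehand.

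Derivatives in the measure enter only to identify $\hat q$, because the advantage rate is defined through them. We prove the required chain rule by joining $X_t$ to $X_{t+h}$ by one curve and applying the mean value theorem (Lemma \ref{lem:chain}). This uses no particle approximation, no time partition, and not even the classical It\^o formula. The only fact that we import about McKean--Vlasov equations is their well-posedness for Lipschitz coefficients, which is needed to state the theorem.

The main theorem is Theorem \ref{thm:main} below, and its whole proof is in Sections \ref{sec:lemmas} and \ref{sec:mainproof}. The other theorems of \cite{CGPZ} follow as well (Theorems \ref{thm:critic}, \ref{thm:converse} and \ref{thm:local}), and the gradient formula extends to some problems whose value function is not differentiable (Example \ref{ex:rough}). The printed statement needs one correction. The invariance condition is empty when started at $t=T$, so it identifies $\hat q(T,\cdot,\cdot)$ only through limits from earlier times (Example \ref{ex:terminal}). This does not affect the gradient.

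\paragraph{Earlier work on policy gradients and chain rules.}
Performance difference identities go back to Kakade and Langford \cite{KL}; see \cite{SSZ,CGZ} for diffusions. The passage from such an identity to a gradient by continuity of the flow is taken from \cite{CGZ,CGPZ}. So is the identification of $\hat q$ by localizing in time, which follows the martingale characterization of Jia and Zhou \cite{JZ}. Related gradient formulas appear in \cite{GM} for classical diffusions and in \cite{FGLPS,BHYZ} for MFC with randomized policies. Lemma \ref{lem:flow} is the standard stability estimate; compare \cite{BMM}.

The chain rule for flows of measures is due to \cite{BLPR,CCD}, and is proved in \cite{CD} by mollification and empirical measures. Shorter proofs freeze the measure argument on each interval of a partition. Wu and Zhang \cite{WZ} do this with the Lions derivative, and theirs is the argument closest to ours. The proofs in \cite{TTZ,FTT} assume a linear functional derivative instead. We borrow the freezing idea, the square-root interpolation familiar from Gaussian comparison inequalities, and the use of Gaussian noise to obtain full support \cite{CCD,CD}. In Lemma \ref{lem:chain}, only their combination into a single mean value step is ours.

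\paragraph{Notation.}
Let $\cP_2$ be the set of probability measures on $\R^n$ with $M_2(\mu)^2\coloneqq\int|x|^2\mu(\mathrm dx)<\infty$, with the Wasserstein metric $\cW_2$. The law of $Y$ is $\sP_Y$, and $M:N=\operatorname{tr}(M^\top N)$. The filtration $(\cF_t)$ is generated by an $m$-dimensional Brownian motion $W$ and an independent $\sigma$-algebra $\cF_0$ on which every law in $\cP_2$ can be realized. A function $w$ on $\cP_2$ is L-differentiable if $Y\mapsto w(\sP_Y)$ is Fr\'echet differentiable on $L^2$. Its gradient at $Y$ is then written $\partial_\mu w(\sP_Y)(Y)$.

We use the class $C^{1,2}$ of \cite{CGPZ}. A function $w:[0,T]\times\cP_2\to\R$ belongs to it if $w$ and $\partial_tw$ are continuous, each $w(t,\cdot)$ is L-differentiable, each $\partial_\mu w(t,\mu)(\cdot)$ is $C^1$, both $\partial_\mu w$ and $\partial_v\partial_\mu w$ are jointly continuous at every $(t,\mu,v)$ with $v\in\operatorname{supp}\mu$, and
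\begin{equation}\label{eq:bound}
\sup_{t\in[0,T],\,\mu\in\mathcal K}\Big(\|\partial_\mu w(t,\mu)\|_{L^2_\mu}+\|\partial_v\partial_\mu w(t,\mu)\|_{L^\infty_\mu}\Big)<\infty
\quad\text{for every compact }\mathcal K\subset\cP_2 .
\end{equation}

\section{Sensitivity of McKean--Vlasov dynamics from invariance}\label{sec:param}

This section states the results for dynamics with an abstract parameter. Fix $T>0$, $\beta\ge0$ and a reference parameter $\theta\in\R^k$. A general parameter is written $\eta$, and $\partial_\theta$ is the derivative in the parameter slot. The coefficients $b,\sigma,r$ map $[0,T]\times\R^n\times\cP_2\times\R^k$ to $\R^n$, $\R^{n\times m}$ and $\R$, and $g$ maps $\R^n\times\cP_2$ to $\R$. The standing hypotheses of \cite[Section 2]{CGPZ} are as follows.

\begin{assumption}\label{as:coef}
The functions $b,\sigma,r,g$ are continuous. For every bounded set of parameters $\eta$ there is $C$ such that $b$ and $\sigma$ are $C$-Lipschitz in $(x,\mu)$, and
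\[
|b|+|\sigma|\le C(1+|x|+M_2(\mu)),\qquad |r|+|g|\le C(1+|x|^2+M_2(\mu)^2).
\]
\end{assumption}

We use the following classical facts; see \cite[(2.2) and (3.3)--(3.6)]{PW}. For $\xi\in L^2(\cF_t)$ with law $\mu$, the equation
\begin{equation}\label{eq:sde}
\mathrm dX_s=b(s,X_s,\sP_{X_s},\eta)\dd s+\sigma(s,X_s,\sP_{X_s},\eta)\dd W_s,\qquad X_t=\xi,
\end{equation}
has a unique solution $X^{t,\xi,\eta}$ with continuous paths and $\E\sup_s|X_s|^2<\infty$. Its law $\sP^{t,\mu,\eta}_s$ at time $s$ depends on $\xi$ only through $\mu$. Uniqueness gives the flow property: restarting from $(s,\sP^{t,\mu,\eta}_s)$ reproduces the same laws after time $s$. When $(t,\mu)$ is fixed we write $\mu^\eta_s=\sP^{t,\mu,\eta}_s$.

Let $\bar r(t,\mu,\eta)$ and $\bar g(\mu)$ be the integrals of $r$ and $g$ against $\mu(\mathrm dx)$. The value function is
\begin{equation}\label{eq:value}
V(t,\mu,\eta)\coloneqq\int_t^Te^{-\beta(s-t)}\bar r(s,\mu^\eta_s,\eta)\dd s+e^{-\beta(T-t)}\bar g(\mu^\eta_T),\qquad V^\theta\coloneqq V(\cdot,\cdot,\theta).
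\end{equation}
For $w\in C^{1,2}$, with $b$ and $\sigma$ evaluated at $(t,x,\mu,\eta)$, put
\[
\cL^\eta[w](t,\mu)\coloneqq(\partial_tw-\beta w)(t,\mu)+\int\Big(b\cdot\partial_\mu w(t,\mu)(x)+\frac12\sigma\sigma^\top:\partial_v\partial_\mu w(t,\mu)(x)\Big)\mu(\mathrm dx).
\]

\begin{assumption}\label{as:smooth}
$V^\theta\in C^{1,2}$, and the advantage rate $A^\theta(t,\mu,\eta)\coloneqq\cL^\eta[V^\theta](t,\mu)+\bar r(t,\mu,\eta)$ has a derivative in $\eta$ that is continuous in $(t,\mu,\eta)$.
\end{assumption}

This is implied by \cite[Assumption 2.2]{CGPZ}, which asks for the first property at every parameter and for the second with every $w\in C^{1,2}$ in place of $V^\theta$. We next give a name to the conditions imposed there on $(\hat V,\hat q)$, omitting the smoothness of $\hat V$.

\begin{definition}\label{def:critic}
A \emph{critic at $\theta$} consists of a function $\hat V$ on $[0,T]\times\cP_2$ and a continuous function $\hat q$ on $[0,T]\times\cP_2\times\R^k$ such that, for every $(t,\mu)$,
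\begin{enumerate}[(i)]
\item $\hat V(T,\mu)=\bar g(\mu)$ and $\hat q(t,\mu,\theta)=0$;
\item for all $\eta$ in some neighborhood $\cO_{t,\mu}$ of $\theta$, and all $s\in[t,T]$,
\begin{equation}\label{eq:inv}
e^{-\beta s}\hat V(s,\mu^\eta_s)-e^{-\beta t}\hat V(t,\mu)+\int_t^se^{-\beta u}\bar r(u,\mu^\eta_u,\eta)\dd u=\int_t^se^{-\beta u}\hat q(u,\mu^\eta_u,\eta)\dd u .
\end{equation}
\end{enumerate}
\end{definition}

\begin{thm}\label{thm:critic}
Let Assumption \ref{as:coef} hold, and let $(\hat V,\hat q)$ be a critic at $\theta$.
\begin{enumerate}[(1)]
\item $\hat V=V^\theta$.
\item Under Assumption \ref{as:smooth}, $\hat q(t,\mu,\eta)=A^\theta(t,\mu,\eta)$ for all $t<T$, $\mu\in\cP_2$ and $\eta\in\cO_{t,\mu}$. The same holds at $t=T$ if $\eta\in\cO_{t_j,\mu}$ for some times $t_j<T$ tending to $T$.
\item Suppose that Assumption \ref{as:smooth} holds, or that $\partial_\theta\hat q$ exists and is continuous. Then, for every $(t,\mu)$, the function $V(t,\mu,\cdot)$ is differentiable at $\theta$, and
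\begin{equation}\label{eq:grad}
\partial_\theta V(t,\mu,\theta)=\int_t^Te^{-\beta(s-t)}\partial_\theta\hat q(s,\mu^\theta_s,\theta)\dd s .
\end{equation}
\end{enumerate}
\end{thm}

Parts (1) and (2) are \cite[Theorem 2.3]{CGPZ}, with the terminal time corrected. If the neighborhoods do not depend on $t$, then (2) holds on all of $[0,T]$. The next result contains \cite[Theorems 2.1 and 2.2]{CGPZ}. It is not used in the proof of the main theorem.

\begin{thm}\label{thm:converse}
Under Assumptions \ref{as:coef} and \ref{as:smooth}, $(V^\theta,A^\theta)$ is a critic at $\theta$ with $\cO_{t,\mu}=\R^k$. In particular, \eqref{eq:grad} holds with $\hat q=A^\theta$.
\end{thm}

\section{Policy Gradient for Extended MFC}

\subsection{The control problem}

Now let $b,\sigma,r$ be functions of $(t,x,a,\Gamma)$, where $a\in\R^d$ is an action and $\Gamma$ is a square-integrable state--action law. For $\eta\in\R^k$, let $\varphi_\eta(t,x,\mu)$ be a continuous policy that is Lipschitz in $(x,\mu)$ uniformly in $t$. For any function $\ell$ of $(t,x,a,\Gamma)$, write
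\[
\ell^\varphi(t,x,\mu,\eta)\coloneqq\ell\big(t,x,\varphi_\eta(t,x,\mu),(\mathrm{id},\varphi_\eta(t,\cdot,\mu))_\sharp\mu\big).
\]
Under the policy $\varphi_\eta$, equation \eqref{eq:intro} is \eqref{eq:sde} with coefficients $b^\varphi,\sigma^\varphi$. In this section, the objects and assumptions of Section \ref{sec:param} refer to $(b^\varphi,\sigma^\varphi,r^\varphi,g)$. With this convention, \cite[Assumption 3.1]{CGPZ} implies Assumptions \ref{as:coef} and \ref{as:smooth}. For an initial state $\xi_0\in L^2(\cF_0)$, the expected reward is $J(\eta)=V(0,\sP_{\xi_0},\eta)$. We write $X^\theta=X^{0,\xi_0,\theta}$ and $\sP^\theta_s=\sP_{X^\theta_s}$.

\subsection{The gradient formulas}

The main theorem \cite[Theorem 3.1]{CGPZ} reads as follows.

\begin{thm}\label{thm:main}
Let Assumptions \ref{as:coef} and \ref{as:smooth} hold, and let $(\hat V,\hat q)$ be a critic at $\theta$. Then $\hat V=V^\theta$, and $\hat q(t,\mu,\eta)=A^\theta(t,\mu,\eta)$ for $t<T$ and $\eta\in\cO_{t,\mu}$, as well as for $t=T$ in the sense of Theorem \ref{thm:critic}(2). Moreover, $J$ is differentiable at $\theta$, and
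\[
\nabla_\theta J(\theta)=\int_0^Te^{-\beta s}\partial_\theta\hat q(s,\sP^\theta_s,\theta)\dd s .
\]
\end{thm}

The algorithm of \cite{CGPZ} builds its critic from local functions $\hat V_D(t,x,\mu)$ and $\hat q_D(t,x,a,\Gamma)$.

\begin{assumption}\label{as:local}
The functions $\hat V_D$ and $\hat q_D$ are continuous, and the integrals
\[
\hat V(t,\mu)\coloneqq\int\hat V_D(t,x,\mu)\,\mu(\mathrm dx),\qquad
\hat q(t,\mu,\eta)\coloneqq\int\hat q_D^\varphi(t,x,\mu,\eta)\,\mu(\mathrm dx)
\]
are finite. Both $\hat q$ and $\partial_\theta\hat q$ are continuous, and $\partial_\theta\hat q(t,\mu,\theta)=\int\Xi(t,x,\mu)\,\mu(\mathrm dx)$, where
\[
\Xi(t,x,\mu)\coloneqq\partial_\theta\varphi_\theta(t,x,\mu)^\top\Big\{(\partial_a\hat q_D)^\varphi(t,x,\mu,\theta)+\int(\partial_\nu\hat q_D)^\varphi(t,y,\mu,\theta)\big(x,\varphi_\theta(t,x,\mu)\big)\,\mu(\mathrm dy)\Big\}
\]
and $\partial_\nu$ is the action component of the L-derivative in $\Gamma$. Finally, either (a) $\hat V\in C^{1,2}$, or (b) for each $\eta$, $\int|\hat q^\varphi_D(t,x,\mu,\eta)|\,\mu(\mathrm dx)$ is bounded on compact sets of $(t,\mu)$.
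\end{assumption}

Alternative (a) is the case considered in \cite[Assumption 3.2]{CGPZ}, where the expression for $\partial_\theta\hat q$ is likewise a hypothesis.

\begin{thm}\label{thm:local}
Let Assumptions \ref{as:coef} and \ref{as:local} hold, with $\hat V_D(T,\cdot,\cdot)=g$ and $\hat q(\cdot,\cdot,\theta)=0$. Suppose that for every $(t,\mu)$ and all $\eta$ in a neighborhood $\cO_{t,\mu}$ of $\theta$,
\begin{equation}\label{eq:mart}
e^{-\beta s}\hat V_D(s,X_s,\mu^\eta_s)+\int_t^se^{-\beta u}(r-\hat q_D)^\varphi(u,X_u,\mu^\eta_u,\eta)\dd u,\qquad s\in[t,T],
\end{equation}
is a martingale, where $X=X^{t,\xi,\eta}$ for some $\xi$ with law $\mu$. Then $(\hat V,\hat q)$ is a critic at $\theta$, $\hat V=V^\theta$, and
\begin{equation}\label{eq:localgrad}
\nabla_\theta J(\theta)=\int_0^Te^{-\beta s}\,\E\big[\Xi(s,X^\theta_s,\sP^\theta_s)\big]\dd s .
\end{equation}
If Assumption \ref{as:smooth} also holds, then $\hat q=A^\theta$ as in Theorem \ref{thm:main}.
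\end{thm}

This gives \cite[Theorem 3.2]{CGPZ}. There the expectation in \eqref{eq:localgrad} is written outside the time integral, which tacitly takes the integrand to be integrable on $[0,T]\times\Omega$. The two forms then agree.

\subsection{Two examples}

In both examples all dimensions equal one, $\varphi_\eta\equiv\eta$, $\theta=0$, $\beta=0$ and $r=0$.

\begin{example}[A value function that is not smooth]\label{ex:rough}
Take $b=ax$, $\sigma=x$ and $g=|x|$, so that $\mathrm d|X_s|=\eta|X_s|\dd s+|X_s|\dd W_s$. The functions $\hat V_D=|x|$ and $\hat q_D=a|x|$ satisfy the hypotheses of Theorem \ref{thm:local} with alternative (b). Formula \eqref{eq:localgrad} gives $J'(0)=T\,\E|\xi_0|$, in agreement with $J(\eta)=e^{\eta T}\E|\xi_0|$. Here $V^\theta(t,\mu)=\int|x|\,\mu(\mathrm dx)$ is not L-differentiable at $\delta_0$, so the route through a classical PDE solution is not available.
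\end{example}

\begin{example}[The terminal time]\label{ex:terminal}
In \cite{CGPZ} the identity $\hat q=A^\theta$ is also asserted for $t=T$ and all $\eta\in\cO_{T,\mu}$. Take $b=g=0$ and $\sigma=1$. Nothing depends on the parameter, the assumptions of \cite{CGPZ} hold, and $V=A^\theta=0$. The quantity $\rho(t,\mu)=\operatorname{Var}(\mu)+T-t$ is constant along every flow. Hence
\[
\hat V=0,\qquad \hat q(t,\mu,\eta)=\max\{|\eta|-\rho(t,\mu),0\}^2
\]
is a critic, with $\cO_{t,\mu}=\{|\eta|<\rho(t,\mu)\}$ for $t<T$ and any $\cO_{T,\mu}$. But $\hat q(T,\delta_0,\eta)=\eta^2$, so the assertion fails for every choice of $\cO_{T,\delta_0}$.
\end{example}

\section{Proofs}

Assumption \ref{as:coef} is in force throughout. Let $X$ solve \eqref{eq:sde}, and let $b_s,\sigma_s$ be the coefficients evaluated along it. Since $\E\sup_s|X_s|^2<\infty$, dominated convergence shows that $X_s$, $b_s$ and $\sigma_s$ are continuous in $s$ with values in $L^2$. In the same way, $\bar r(s,\mu^\eta_s,\eta)$ and $\bar r(s,\mu,\eta)$ are continuous in $s$.

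\subsection{Proofs of two lemmas}\label{sec:lemmas}

\begin{lemma}\label{lem:flow}
For fixed $(t,\mu)$, the law $\mu^\eta_s$ is jointly continuous in $(s,\eta)$.
\end{lemma}

\begin{proof}
Let $|\eta'-\eta|\le1$, $X=X^{t,\xi,\eta}$, $c=(b,\sigma)$, and $\delta(s)=\E|X^{t,\xi,\eta'}_s-X_s|^2\ge\cW_2(\mu^{\eta'}_s,\mu^\eta_s)^2$. The It\^o isometry and the Lipschitz bound give
\[
\delta(s)\le C\int_t^s\delta(u)\dd u+C\,\E\int_t^T\big|c(u,X_u,\mu^\eta_u,\eta')-c(u,X_u,\mu^\eta_u,\eta)\big|^2\dd u .
\]
As $\eta'\to\eta$, the last term tends to $0$ by dominated convergence, so $\sup_s\delta(s)\to0$ by Gronwall's inequality. Continuity in $s$ was noted above.
\end{proof}

\begin{lemma}\label{lem:chain}
Let $w\in C^{1,2}$ and $\eta\in\R^k$. Then $\cL^\eta[w]$ is continuous. For $t<T$ and $\mu\in\cP_2$, the function $s\mapsto e^{-\beta s}w(s,\mu^\eta_s)$ has derivative $e^{-\beta s}\cL^\eta[w](s,\mu^\eta_s)$ on $[t,T]$.
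\end{lemma}

\begin{proof}
By the product rule we may take $\beta=0$. Write $p_*=\partial_\mu w(t,\mu)$.

\emph{Continuity.} Let $t_j\to t$ and $\xi_j\to\xi$ in $L^2$, where $\xi$ has law $\mu$. Every convergent sequence of laws can be realized in this way. Put $p_j=\partial_\mu w(t_j,\sP_{\xi_j})$. Since $\xi\in\operatorname{supp}\mu$ a.s., we have $p_j(\xi_j)\to p_*(\xi)$ and $\nabla p_j(\xi_j)\to\nabla p_*(\xi)$ in probability. The laws $\sP_{\xi_j}$ and $\mu$ form a compact set, so \eqref{eq:bound} yields
\begin{equation}\label{eq:weak}
p_j(\xi_j)\to p_*(\xi)\ \text{ weakly in }L^2,\qquad \sup_j\|\nabla p_j(\xi_j)\|_{L^\infty}<\infty .
\end{equation}
The values of $b$ and $\sigma$ at $(t_j,\xi_j,\sP_{\xi_j},\eta)$ converge in $L^2$. Hence $\cL^\eta[w](t_j,\sP_{\xi_j})\to\cL^\eta[w](t,\mu)$.

\emph{Derivative.} A continuous function with a continuous right derivative is $C^1$. By the flow property, it therefore suffices to compute the right derivative at $s=t$. Let $X=X^{t,\xi,\eta}$, let $h\downarrow0$ along a sequence, and set
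\[
B=\frac1h\int_t^{t+h}b_u\dd u,\qquad N=\frac1{\sqrt h}\int_t^{t+h}\sigma_u\dd W_u,\qquad N_0=\sigma_t\frac{W_{t+h}-W_t}{\sqrt h}.
\]
Then $B\to b_t$ and $N-N_0\to0$ in $L^2$, and the law of $N_0$ does not depend on $h$. Let $Z$ be a standard Gaussian vector independent of $\cF_T$. Only joint laws matter below, so we may enlarge the probability space to carry $Z$. Join $X_t$ to $X_{t+h}$ by the curve
\[
Y_\tau=\xi+\tau B+\sqrt\tau\,N+\tau(h-\tau)Z,\qquad 0\le\tau\le h .
\]
The function $\tau\mapsto w(t+\tau,\sP_{Y_\tau})$ is continuous on $[0,h]$ and differentiable on $(0,h)$. The mean value theorem gives a deterministic $\tau\in(0,h)$ such that, with $p=\partial_\mu w(t+\tau,\sP_{Y_\tau})$,
\begin{equation}\label{eq:mvt}
\frac{w(t+h,\mu^\eta_{t+h})-w(t,\mu)}h=\partial_tw(t+\tau,\sP_{Y_\tau})+\E\big[p(Y_\tau)\cdot(B+(h-2\tau)Z)\big]+\frac{\E[p(Y_\tau)\cdot N]}{2\sqrt\tau}.
\end{equation}
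As $Y_\tau\to\xi$ in $L^2$, \eqref{eq:weak} applies, and the first two terms tend to $\partial_tw(t,\mu)+\E[p_*(\xi)\cdot b_t]$.

Because of $Z$, the law of $Y_\tau$ has full support. The bound in \eqref{eq:weak} thus holds for the continuous function $\nabla p$ on all of $\R^n$, uniformly in $h$. In particular $p(\xi)\in L^2(\cF_t)$, so $\E[p(\xi)\cdot N]=0$. Subtracting this, we write the last term of \eqref{eq:mvt} as
\[
\frac12\,\E\Big[N\cdot H\,\frac{Y_\tau-\xi}{\sqrt\tau}\Big],\qquad H=\int_0^1\nabla p\big(\xi+\lambda(Y_\tau-\xi)\big)\dd\lambda .
\]
The matrix $H$ is uniformly bounded, and tends to $\nabla p_*(\xi)$ in probability since $\xi\in\operatorname{supp}\mu$ a.s. Both $N$ and $(Y_\tau-\xi)/\sqrt\tau$ equal $N_0+o(1)$ in $L^2$, and $|N_0|^2$ is uniformly integrable because its law is fixed. Up to $o(1)$, the term is therefore
\[
\tfrac12\,\E[N_0\cdot\nabla p_*(\xi)N_0]=\tfrac12\,\E[\sigma_t\sigma_t^\top:\nabla p_*(\xi)],
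\]
where we conditioned on $\cF_t$. So \eqref{eq:mvt} tends to $\cL^\eta[w](t,\mu)$.
\end{proof}

\subsection{Proofs of Theorems \ref{thm:critic} and \ref{thm:main}}\label{sec:mainproof}

\begin{proof}[Proof of Theorem \ref{thm:critic}]
Fix $(t,\mu)$ and let $\eta\in\cO_{t,\mu}$.

(1) Take $s=T$ in \eqref{eq:inv}. Since $\hat V(T,\cdot)=\bar g$, the definition \eqref{eq:value} turns it into \eqref{eq:key}. For $\eta=\theta$ the right side of \eqref{eq:key} vanishes, so $\hat V=V^\theta$.

(2) Let $t<T$. By (1) and Lemma \ref{lem:chain} we may differentiate \eqref{eq:inv} in $s$, which gives
\begin{equation}\label{eq:along}
A^\theta(s,\mu^\eta_s,\eta)=\hat q(s,\mu^\eta_s,\eta),\qquad s\in[t,T].
\end{equation}
Now take $s=t$. The claim at time $T$ follows because $A^\theta$ and $\hat q$ are continuous in time.

(3) Put $Q=A^\theta$ in the first case and $Q=\hat q$ in the second. By \eqref{eq:along}, we may replace $\hat q$ by $Q$ in \eqref{eq:key}. By (2), for every $s<T$ and $\nu\in\cP_2$ the functions $Q(s,\nu,\cdot)$ and $\hat q(s,\nu,\cdot)$ agree near $\theta$. Hence both vanish at $\theta$, and they have the same derivative there. So \eqref{eq:key} becomes
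\[
V(t,\mu,\eta)-V(t,\mu,\theta)=(\eta-\theta)\cdot\int_t^T\!\!\int_0^1e^{-\beta(s-t)}\,\partial_\theta Q\big(s,\mu^\eta_s,\theta+\lambda(\eta-\theta)\big)\dd\lambda\dd s .
\]
By Lemma \ref{lem:flow}, the integrand is continuous in $(s,\lambda,\eta)$. As $\eta\to\theta$, the double integral therefore tends to the right side of \eqref{eq:grad}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Apply Theorem \ref{thm:critic} to $(b^\varphi,\sigma^\varphi,r^\varphi,g)$, and take $(t,\mu)=(0,\sP_{\xi_0})$ in \eqref{eq:grad}.
\end{proof}

\subsection{Proofs of Theorems \ref{thm:converse} and \ref{thm:local}}

In both proofs $F(s)$ denotes the left side of \eqref{eq:inv}. That identity is trivial for $t=T$, so let $t<T$.

\begin{proof}[Proof of Theorem \ref{thm:converse}]
Take $\hat V=V^\theta$, whose terminal value is $\bar g$. Lemma \ref{lem:chain} gives $F'(s)=e^{-\beta s}A^\theta(s,\mu^\eta_s,\eta)$, and integration gives \eqref{eq:inv} for every $\eta$. For $\eta=\theta$, the flow property and \eqref{eq:value} show that $F$ is constant. Thus $A^\theta(t,\mu,\theta)=0$ for $t<T$, and for $t=T$ by continuity in time. As $A^\theta$ vanishes at $\eta=\theta$ and has a jointly continuous derivative in $\eta$, it is jointly continuous. So $(V^\theta,A^\theta)$ is a critic, and Theorem \ref{thm:critic}(3) applies.
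\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:local}]
Condition (i) of Definition \ref{def:critic} holds by hypothesis. Put $f_u=e^{-\beta u}\hat q^\varphi_D(u,X_u,\mu^\eta_u,\eta)$, so that $\E f_u=e^{-\beta u}\hat q(u,\mu^\eta_u,\eta)$. The martingale \eqref{eq:mart} has constant mean, that is, $F(s)=\E\int_t^sf_u\dd u$. Exchanging the two integrals gives \eqref{eq:inv}. All the conclusions then follow from Theorem \ref{thm:critic}, using the second case of part (3) and the expression for $\partial_\theta\hat q$ in Assumption \ref{as:local}.

Under alternative (b), the exchange is Fubini's theorem. Under (a), where \cite{CGPZ} also invokes Fubini's theorem, joint integrability has not been assumed, so we supply an argument. The process $f$ has continuous paths. By Fatou's lemma the sets $\{u:\E|f_u|\le j\}$, $j\in\mathbb N$, are closed, and they cover $[t,T]$. By Baire's theorem their interiors have a dense union. On that union, Fubini's theorem applies locally and gives $F'(s)=\E f_s$. Since $F$ is $C^1$ by Lemma \ref{lem:chain} and $\E f_s$ is continuous, this equality holds on all of $[t,T]$.
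\end{proof}

\end{document}
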